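# Sharp algebraic convergence bounds for truncated non-local exchange in generalized optimized Schwarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Claeys and Atchekzai proved that the non-local exchange of generalized optimized Schwarz methods can be replaced by $k$ recycled conjugate gradient steps, provided the inner contraction factor $\epsilon$ is below a multiple of $\gamma^4$, where $\gamma$ is the inf-sup constant of the skeleton equation. For the same algorithm, we replace $\gamma^4$ by $\gamma$. We then modify the algorithm, using a lower bound $\gamma$ on the inf-sup constant and spectral bounds on the inner system. The modified method converges for every $k\geq1$, with factor $(2-\tau\gamma)/(2+\tau\gamma)$ where $\tau^2=(1-\epsilon)/(1+\epsilon)$. This is exactly the best worst-case factor for methods that linearly combine local solves and $k$ inner steps per iteration. The worst case is taken over the algebraic assumptions of the theory, not over Helmholtz discretizations alone.

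## Introduction

This article deals with the cost of coupling subdomains in the generalized Optimized Schwarz Method of [2,3], a substructuring method for harmonic wave problems that allows cross-points. The coupling relies on an exchange operator $\Pi$, and each application of $\Pi$ involves a global positive definite system.

Claeys and Atchekzai [1] proposed to run only $k$ steps of preconditioned conjugate gradient (PCG) on that system, starting from the previous result. Let $\epsilon$ bound the error reduction of these steps and let $\gamma$ be the inf-sup constant of the skeleton equation. Let $\rho$ be the contraction factor of the exact Richardson iteration with relaxation parameter $\alpha$. The main result of [1], Lemma 7.2, is that

$$
\epsilon<\big(\alpha(1-\alpha)\gamma^2/4\big)^2
\quad\Longrightarrow\quad
\text{convergence with factor }\rho+4\sqrt\epsilon. \tag{1}
$$

Thus $k$ must grow as $\gamma\to0$, while $1-\rho$ may be only of order $\gamma^2$. A recent small-gain theorem for Douglas–Rachford splitting of strongly convex problems [4, Thm. 3.1] has a condition of the type $\epsilon\lesssim1-\rho$, which would correspond here to $\epsilon\lesssim\gamma^2$.

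We first show that the algorithm of [1] only needs $\epsilon\lesssim\gamma$. Our main result then removes the condition on $k$ and accelerates the outer iteration. We replace PCG by Chebyshev steps, treat the recycled vector as an unknown, and rescale the impedance. The exchange operator becomes explicit and exactly unitary, and the inf-sup constant remains at least $\tau\gamma$, where $\tau^2=(1-\epsilon)/(1+\epsilon)$. For every $k\geq1$, a Krylov solver then converges with factor

$$
\theta=\frac{2-\tau\gamma}{2+\tau\gamma}.
$$

Each iteration uses two local solves per subdomain and $k$ inner steps on two vectors at once. We prove that, under the algebraic assumptions used in [1], no linear combination of local solves and $k$ inner steps per iteration has a better worst-case factor.

Several ingredients come from optimization. Bredies and Sun [5] showed, by enlarging the space, that Douglas–Rachford splitting tolerates any number of suitable linear inner steps. Rescaling the impedance is analogous to tuning its step size [6]. Chebyshev inner iterations and lower bounds on chains give complexities that are optimal up to constant factors for strongly convex or strongly monotone problems [7,8,9]. The wave operator is indefinite, and we use only an inf-sup condition. To our knowledge, the bound $\tau\gamma$ and the exact optimal factor for each $k$ are new.

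After recalling the setting, we analyse the algorithm of [1], then the modified method. The last section contains the lower bounds. Arithmetic is assumed exact throughout.

## 1. Scattering problem and decomposition

We keep the notation of [1]. The problem $\Delta u+\kappa^2u=0$ in a bounded polyhedral domain $\Omega$, with $\partial_nu-i\kappa u=f$ on $\partial\Omega$, is discretized by Lagrange finite elements. The discrete problem is assumed uniquely solvable.

The domain is split into non-overlapping subdomains with skeleton $\Sigma$. Let $A$ be the block-diagonal Helmholtz operator, and $B$ the trace map onto the space $\mathbb V_h(\Sigma)$ of tuples of subdomain traces. Let $R$ embed single-valued skeleton functions into $\mathbb V_h(\Sigma)$. Given a hermitian positive definite (HPD) impedance $T:\mathbb V_h(\Sigma)\to\mathbb V_h(\Sigma)^*$, set

$$
S=\mathrm{Id}+2iTB(A-iB^*TB)^{-1}B^*,\qquad
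Q=TR(R^*TR)^{-1}R^*,\qquad \Pi=2Q-\mathrm{Id}.
$$

When $T$ is block-diagonal, applying $S$ amounts to one local solve per subdomain.

## 2. Skeleton formulation

Equip $H=\mathbb V_h(\Sigma)^*$ with the scalar product induced by $T^{-1}$. Then $Q$ is the orthogonal projector onto $V=\mathrm{Range}(TR)$. The discrete problem reduces to an equation

$$
Fq=g,\qquad F:=\mathrm{Id}+\Pi S, \tag{2}
$$

where $\|S\|\le1$ and $F$ is invertible [3, Lem. 5.2 and Cor. 6.2].

Let $P$ be an HPD preconditioner for $R^*TR$ and set $K=TRPR^*$. This operator is self-adjoint on $H$ and has range $V$. Since $K\,TR=TR\,(PR^*TR)$, its non-zero eigenvalues are those of $PR^*TR$. We shall use only these properties.

**Definition 2.1.** Let $0<\gamma<2$ and $0<\lambda_-<\lambda_+$. A problem of class $\mathscr P(\gamma,\lambda_-,\lambda_+)$ consists of a finite-dimensional complex Hilbert space $H$, a vector $g\in H$, and operators $K,S$ such that:

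- $K$ is self-adjoint with spectrum in $\{0\}\cup[\lambda_-,\lambda_+]$;
- $\|S\|\le1$;
- $\|Fq\|\ge\gamma\|q\|$ for all $q$, where $F=\mathrm{Id}+(2Q-\mathrm{Id})S$ and $Q$ is the orthogonal projector onto $V=\mathrm{Range}(K)$.

From now on we consider such a problem, and $q_\infty$ is the solution of (2). A dagger denotes the Hilbert adjoint, and $Q^\perp=\mathrm{Id}-Q$. Writing $q_\pm=q\pm Sq$, we have

$$
Fq=Qq_++Q^\perp q_-,\qquad
\mathrm{Re}(q_+,q_-)=\|q\|^2-\|Sq\|^2\ge0. \tag{3}
$$

Since $\mathrm{Id}-F$ is a contraction, expanding the square also gives, for $\alpha\in(0,1)$,

$$
\|q-\alpha Fq\|^2\le\|q\|^2-\alpha(1-\alpha)\|Fq\|^2. \tag{4}
$$

## 3. Approximation of the exchange operator

Fix $k\ge1$ and set

$$
\zeta=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}},\qquad
\epsilon=\frac{2\zeta^k}{1+\zeta^{2k}},\qquad
\tau=\sqrt{\frac{1-\epsilon}{1+\epsilon}}=\frac{1-\zeta^k}{1+\zeta^k}.
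$$

We always have $\epsilon<1$. In [1], $\epsilon$ denotes the larger number $2\zeta^k$. With $\mathcal T_k$ the Chebyshev polynomial of degree $k$, define

$$
\chi(\lambda)=\frac1{1+\epsilon}\Big(1-\epsilon\,\mathcal T_k\Big(\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-}\Big)\Big).
$$

Then $\chi(0)=0$ and $\chi$ maps $[\lambda_-,\lambda_+]$ onto $[\tau^2,1]$. For each $\mu\in[\tau^2,1]$, all $k$ roots of $\chi-\mu$, counted with multiplicity, lie in $[\lambda_-,\lambda_+]$.

In terms of $z_n=TR\tilde p^{(n)}$, where $\tilde p^{(n)}$ is the recycled vector of [1], the approximate Richardson iteration starts from $q_0=z_0=0$ and reads

$$
\begin{aligned}
z_{n+1}&=\operatorname{argmin}\big\{\|QSq_n-z\|:\ z\in z_n+\mathrm{span}_{1\le j\le k}\,K^j(Sq_n-z_n)\big\},\\
q_{n+1}&=(1-\alpha)q_n+\alpha Sq_n-2\alpha z_{n+1}+\alpha g.
\end{aligned} \tag{5}
$$

Introduce the outer error $x_n=q_n-q_\infty$, and the inner errors $r_n=QSq_n-z_n$ and $e_n=QSq_n-z_{n+1}$ before and after PCG. Then $e_0=0$ and

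$$
x_{n+1}=x_n-\alpha Fx_n+2\alpha e_n,\qquad
r_{n+1}=e_n+QS(x_{n+1}-x_n),\qquad
\|e_n\|\le\epsilon\|r_n\|. \tag{6}
$$

The inequality follows by taking $z=z_n+(1+\epsilon)\chi(K)r_n$ in (5).

To compare different methods, we describe what can be reached with $k$ inner steps per iteration.

**Definition 3.1.** Let $E_0$ be the smallest subspace that contains $g$ and is invariant under $S$ and $S^\dagger$. Let $E_{n+1}$ be the smallest subspace that contains $E_n+KE_n+\dots+K^kE_n$ and is invariant under $S$ and $S^\dagger$.

The iterates (5) satisfy $q_n\in E_n$. The definition also allows unlimited memory, arbitrary coefficients, any number of local solves, and inner steps on any number of vectors at once.

## 4. Convergence analysis of recycled PCG

By (6), the inner error is driven by the residual $Fx_n$. By (4), the same residual measures the decay of the outer error. We keep track of this link. Set

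$$
\rho=\|\mathrm{Id}-\alpha F\|,\qquad
s(t)=\min\Big\{2,\sqrt{\frac{1-t^2}{\alpha(1-\alpha)}}\Big\}\quad(0\le t\le1),
$$

and let $\rho_\epsilon$ be the larger root of

$$
(\rho_\epsilon-\rho)\big(\rho_\epsilon-(1+2\alpha)\epsilon\big)=2\alpha^2\epsilon\,s(\rho). \tag{7}
$$

**Theorem 4.1.** *Consider a problem of class $\mathscr P(\gamma,\lambda_-,\lambda_+)$. Let $\alpha\in(0,1)$ and assume*

$$
\epsilon<\frac{(1-\alpha)\gamma}{4\alpha+(1-\alpha)(1+2\alpha)\gamma}. \tag{8}
$$

*Then $\rho_\epsilon<1$, and the iterates (5) satisfy $\|q_n-q_\infty\|\le\rho_\epsilon^n\|q_\infty\|$ for all $n\geq0$.*

**Proof:** Inequality (4) gives $s(\rho)\ge\gamma$, hence

$$
1-\rho\ge(1-\rho^2)/2\ge\alpha(1-\alpha)\gamma\,s(\rho)/2.
$$

Condition (8) means $(1-\alpha)\gamma(1-(1+2\alpha)\epsilon)>4\alpha\epsilon$. Therefore $(1-\rho)(1-(1+2\alpha)\epsilon)>2\alpha^2\epsilon s(\rho)$, with both factors on the left positive. This proves $\max\{\rho,(1+2\alpha)\epsilon\}<\rho_\epsilon<1$.

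Write $\|x_n-\alpha Fx_n\|=t_n\|x_n\|$ with $t_n\in[0,\rho]$. By (4) and $\|F\|\le2$, we have $\|Fx_n\|\le s(t_n)\|x_n\|$. Thus (6) yields

$$
\|x_{n+1}\|\le t_n\|x_n\|+2\alpha\|e_n\|,\qquad
\|e_{n+1}\|\le\alpha\epsilon s(t_n)\|x_n\|+(1+2\alpha)\epsilon\|e_n\|.
$$

Put $\mu=2\alpha/(\rho_\epsilon-(1+2\alpha)\epsilon)$ and $\varphi(t)=t+\mu\alpha\epsilon s(t)$. The function $\varphi$ is concave, and (7) gives $\varphi(\rho)=\rho_\epsilon<1=\varphi(1)$. Hence $\varphi\le\rho_\epsilon$ on $[0,\rho]$, and

$$
\|x_{n+1}\|+\mu\|e_{n+1}\|
\le\varphi(t_n)\|x_n\|+\rho_\epsilon\mu\|e_n\|
\le\rho_\epsilon\big(\|x_n\|+\mu\|e_n\|\big).
$$

We conclude with $x_0=-q_\infty$ and $e_0=0$. $\square$

The condition in (1) implies $\epsilon<1/16$ and $4\alpha\epsilon<(1-\alpha)\gamma/2$, so it implies (8). In that range, (7) gives $\rho_\epsilon\le\rho+3\epsilon+2\sqrt\epsilon<\rho+4\sqrt\epsilon$. Both the condition and the rate are therefore improved.

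For $\alpha=1/2$, the threshold rises from $\gamma^4/256$ to $\gamma/(4+2\gamma)$. Moreover, for any $k\ge1$, Condition (8) holds when $\alpha$ is small enough.

## 5. Extended skeleton formulation

We now build an equivalent equation whose exchange operator costs exactly $k$ inner steps. Set

$$
\omega=\frac{\tau\gamma}2,\qquad
\theta=\frac{1-\omega}{1+\omega},\qquad
\beta=\sqrt{\tau^2-\omega^2},\qquad
\sigma=\frac{\beta}{\sqrt{1-\omega^2}}. \tag{9}
$$

Note that $0<\beta\le\sigma\le\tau<1$.

We first rescale the impedance. Define $J$ and $S_\sigma$ by

$$
Jq=\tfrac12(q_++\sigma q_-),\qquad S_\sigma Jq=\tfrac12(q_+-\sigma q_-).
$$

The operator $J=\frac12((1+\sigma)\mathrm{Id}+(1-\sigma)S)$ is invertible because $\|S\|\le1$, and (3) gives $\|S_\sigma\|\le1$. By the Cayley–Hamilton theorem, $J^{-1}$ and $S_\sigma$ are polynomials in $S$. We recover $q$ from $x=Jq$ through

$$
q=\tfrac12(x+S_\sigma x)+\tfrac1{2\sigma}(x-S_\sigma x).
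$$

In the setting of Section 1, $S_\sigma$ is the scattering operator for the impedance $\sigma T$, so it has the same cost as $S$. Indeed, if $(A-iB^*TB)u=B^*q$, then $q_-=-2iTBu$ and $Au=B^*q_+/2$. Hence $(A-i\sigma B^*TB)u=B^*x$ and $S_\sigma x=x+2i\sigma TBu$.

Next let $C=\chi(K)$. It vanishes on $V^\perp$ and satisfies $\tau^2\le C\le1$ on $V$. Define $M=(C^{-1}-\mathrm{Id})^{1/2}$ on $V$. The product space $\mathbb H=H\times V$ has the orthogonal decomposition

$$
\mathbb H=(V^\perp\times\{0\})\oplus\{(v,Mv):v\in V\}\oplus\{(-Mz,z):z\in V\}. \tag{10}
$$

Let $\mathbf Q$ be the orthogonal projector onto the second summand. Since $\mathrm{Id}+M^2=C^{-1}$ on $V$, we have $\mathbf Q(x,w)=(v,Mv)$ with $v=C(x+Mw)$. In particular,

$$
\|\mathbf Q(x,0)\|^2=(Cx,x)\ge\tau^2\|Qx\|^2. \tag{11}
$$

Set $\boldsymbol\Pi=2\mathbf Q-\mathrm{Id}$, which is unitary and self-adjoint, and $\mathbf S=\mathrm{diag}(S_\sigma,-\mathrm{Id})$, which is a contraction. The extended formulation is

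$$
\mathbf FX=G,\qquad
\mathbf F:=\mathrm{Id}+\boldsymbol\Pi\mathbf S,\qquad
G:=\mathbf Q(g,0)+\sigma\mathbf Q^\perp(g,0). \tag{12}
$$

The operator $M$ is never computed. All vectors are kept in the form $(x,Mp)$ with $p\in V$, and

$$
\mathbf Q(x,Mp)=(v,Mv),\qquad v=p+\chi(K)(x-p). \tag{13}
$$

This is $k$ Chebyshev steps from the initial guess $p$, with the correction damped by $1/(1+\epsilon)$. For scalar products, store with $p$ a vector $m\in H$ such that $Qm=M^2p$. Then $(Mp,Mp')=(m,p')$, and the vector to store with $v$ in (13) is $x+m-v$.

For $X=(Jq,w)$, put

$$
X_+=X+\mathbf SX=(q_+,0),\qquad X_-=X-\mathbf SX=(\sigma q_-,2w).
$$

As in (3), $\mathbf FX=\mathbf QX_++\mathbf Q^\perp X_-$. The next lemma shows that (12) has no consistency error.

**Lemma 5.1.** *We have $\|G\|\le\|g\|$ and, for every $X=(Jq,w)\in\mathbb H$,*

$$
\|\mathbf FX-G\|\ge\sigma\|Fq-g\|\ge\beta\gamma\|q-q_\infty\|.
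$$

**Proof:** The first bound follows from $\sigma\le1$. Next,

$$
\mathbf FX-G=\mathbf Q(q_+-g,0)+\mathbf Q^\perp(\sigma(q_--g),2w).
$$

By (10) and (11), its squared norm is at least $\tau^2\|Q(q_+-g)\|^2+\sigma^2\|Q^\perp(q_--g)\|^2$. It remains to use (3) and $\beta\le\sigma\le\tau$. $\square$

If the data are given as $g=-\Pi g_0$, the same proof applies to $G=-\mathbf Q(g_0,0)+\sigma\mathbf Q^\perp(g_0,0)$. The right-hand side therefore needs no exact exchange either.

## 6. Convergence analysis of the extended formulation

The scaling $\sigma$ in (9) was chosen to obtain the following estimate.

**Proposition 6.1.** *For all $X\in\mathbb H$, we have $\tau\gamma\|X\|\le\|\mathbf FX\|\le2\|X\|$.*

**Proof:** The upper bound holds because $\boldsymbol\Pi\mathbf S$ is a contraction. For the lower bound, write $X=(Jq,w)$ and decompose according to (10):

$$
X_-=(\sigma Q^\perp q_-,0)+(v,Mv)+(-Mz,z).
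$$

Let $a=\|(v,Mv)\|$ and $b=\|(-Mz,z)\|$. Since $\mathrm{Id}+M^2\le\tau^{-2}$, we have $\tau a\le\|v\|$ and $\tau b\le\|z\|$. The latter gives $\|Mz\|\le\sqrt{1-\tau^2}\,b$. From $v=\sigma Qq_-+Mz$ and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\tau^2\omega^2a^2
&\le\big(\sigma\omega\|Qq_-\|+\omega\sqrt{1-\tau^2}\,b\big)^2\\
&\le\Big(\sigma^2+\frac{\omega^2(1-\tau^2)}{1-\omega^2}\Big)
\big(\omega^2\|Qq_-\|^2+(1-\omega^2)b^2\big).
\end{aligned}
$$

By (9), the first factor in the last line equals $\tau^2$. Using also $(1-\omega^2)\sigma^2=\tau^2-\omega^2$, we obtain

$$
\begin{aligned}
\|\mathbf Q^\perp X_-\|^2-\omega^2\|X_-\|^2
&=(1-\omega^2)\big(\sigma^2\|Q^\perp q_-\|^2+b^2\big)-\omega^2a^2\\
&\ge\tau^2\|Q^\perp q_-\|^2-\omega^2\|q_-\|^2.
\end{aligned} \tag{14}
$$

Since $\sigma\le1$ and $\mathrm{Re}(q_+,q_-)\ge0$, we also have

$$
4\|X\|^2=\|q_+\|^2+2\sigma\,\mathrm{Re}(q_+,q_-)+\|X_-\|^2
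\le4\|q\|^2-\|q_-\|^2+\|X_-\|^2.
$$

Combining this with (11), (14) and (3) gives

$$
\|\mathbf FX\|^2-4\omega^2\|X\|^2
\ge\tau^2\big(\|Qq_+\|^2+\|Q^\perp q_-\|^2\big)-4\omega^2\|q\|^2
=\tau^2\big(\|Fq\|^2-\gamma^2\|q\|^2\big)\ge0.
$$

This is the claim, as $2\omega=\tau\gamma$. $\square$

We can now state the main result.

**Theorem 6.2.** *Consider a problem of class $\mathscr P(\gamma,\lambda_-,\lambda_+)$ and any $k\ge1$. Apply one of the following solvers to (12), starting from $X_0=0$, and write its iterates as $X_n=(Jq_n,w_n)$.*

*(i) Conjugate gradient on $\mathbf F^\dagger\mathbf FX=\mathbf F^\dagger G$ gives $q_n\in E_n$ and*

$$
\|q_n-q_\infty\|\le\frac{2\|g\|}{\beta\gamma}\Big(\frac{2-\tau\gamma}{2+\tau\gamma}\Big)^n.
$$

*(ii) GMRes gives $\|q_n-q_\infty\|\le(\beta\gamma)^{-1}\mathrm e^{-\lfloor n/m\rfloor}\|g\|$, where $m=\lceil2\mathrm e/(\tau\gamma)\rceil$.*

*(iii) Richardson's iteration with any $\alpha\in(0,1)$ gives*

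$$
\|q_n-q_\infty\|\le(\beta\gamma)^{-1}\big(1-\alpha(1-\alpha)\tau^2\gamma^2\big)^{n/2}\|g\|.
$$

**Proof:** By Lemma 5.1, the error estimates follow from bounds on $\|\mathbf FX_n-G\|/\|G\|$.

(i) The spectrum of $\mathbf F^\dagger\mathbf F$ lies in $[\tau^2\gamma^2,4]$. For a system with condition number at most $c$, conjugate gradient reduces the energy norm of the error by the factor $2((\sqrt c-1)/(\sqrt c+1))^n$ or better [10, Chap. 6]. Here this reads $\|\mathbf FX_n-G\|\le2\theta^n\|G\|$.

To see that $q_n\in E_n$, set $\mathbb E_n=\{(x,Mp):x\in E_n,\ p\in E_n\cap V\}$. This space is invariant under $\mathbf S$ and $\mathbf S^\dagger$, and (13) gives $\boldsymbol\Pi\mathbb E_n\subset\mathbb E_{n+1}$. Since $\boldsymbol\Pi^2=\mathrm{Id}$,

$$
\mathbf F^\dagger\mathbf FX=X+\boldsymbol\Pi\mathbf SX+\mathbf S^\dagger(\mathbf SX+\boldsymbol\Pi X), \tag{15}
$$

so $\mathbf F^\dagger\mathbf F$ maps $\mathbb E_n$ into $\mathbb E_{n+1}$. Finally,

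$$
\mathbf F^\dagger G=(\mathrm{Id}+\mathbf S^\dagger)\mathbf Q(g,0)+\sigma(\mathrm{Id}-\mathbf S^\dagger)\mathbf Q^\perp(g,0)\in\mathbb E_1.
$$

Hence $X_n\in\mathbb E_n$, and $q_n\in J^{-1}E_n=E_n$.

(ii) We use restarted averaging, as in [11]. The operator $\mathbf U=\mathrm{Id}-\mathbf F$ is a contraction, so

$$
\frac1m\sum_{j=0}^{m-1}\mathbf U^j=\frac1m(\mathrm{Id}-\mathbf U^m)\mathbf F^{-1}
$$

has norm at most $2/(m\tau\gamma)\le1/\mathrm e$. It is a polynomial in $\mathbf F$ of degree less than $m$, with value $1$ at the origin. Its power $\lfloor n/m\rfloor$ is therefore an admissible residual polynomial at step $n$.

(iii) Inequality (4) holds for $\mathbf F$ as well, and we apply Proposition 6.1. $\square$

By (15), an iteration of (i) applies $\mathbf S$ once, $\boldsymbol\Pi$ to two vectors simultaneously, and $\mathbf S^\dagger$ once. The adjoint solves reuse the local factorizations. An iteration of (ii) or (iii) uses one local solve per subdomain and $k$ inner steps, like (5).

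With $c=\lambda_+/\lambda_-$, we have $\tau=\tanh(k\,\mathrm{artanh}\,c^{-1/2})\geq\tanh(k/\sqrt c)$. For any $k\le\sqrt c$, including $k=1$, solvers (i) and (ii) thus need $O(\sqrt c/\gamma)$ inner steps per additional digit. The corresponding count guaranteed by (1), for small $\gamma$, is $O(\sqrt c\,\gamma^{-2}\log(1/\gamma))$.

**Remark 6.3.** If $\gamma$ is unknown, one can use the scaling $\tau$ in place of $\sigma$. Let $X_\pm$ refer to this choice and put $t=\sigma/\tau\le1$. Proposition 6.1 applies to the pair $(X_+,tX_-)$, and $\mathrm{Re}(X_+,X_-)\ge0$. Hence

$$
\|\mathbf QX_++\mathbf Q^\perp X_-\|\ge\|\mathbf QX_++t\mathbf Q^\perp X_-\|
\ge\omega\|X_++tX_-\|\ge2t\omega\|X\|.
$$

The inf-sup constant is then still at least $\sigma\gamma\ge\tau\gamma\sqrt{1-\gamma^2/4}$.

## 7. Optimality of the estimates

The examples below belong to the class of Definition 2.1. We do not claim that they arise from a Helmholtz discretization.

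We first reduce $k$ inner steps to a single one. The construction is related to polynomial mappings of orthogonal polynomials [12].

**Lemma 7.1.** *For every problem $(\hat H,\hat K,\hat S,\hat g)$ of class $\mathscr P(\gamma,\tau^2,1)$, there are a problem $(H,K,S,g)$ of class $\mathscr P(\gamma,\lambda_-,\lambda_+)$ and a linear isometry $W:\hat H\to H$ such that*

$$
\chi(K)W=W\hat K,\quad QW=W\hat Q,\quad
S=\mathrm{Id}+W(\hat S-\mathrm{Id})W^\dagger,\quad
g=W\hat g,\quad q_\infty=W\hat q_\infty.
$$

*Moreover, for $m\ge1$, we have $W^\dagger K^mW=\pi_m(\hat K)$ for a polynomial $\pi_m$ with $\pi_m(0)=0$ and degree at most $\lceil m/k\rceil$.*

**Proof:** We build $H$, $K$ and $W$ as orthogonal sums over an orthonormal eigenbasis of $\hat K$. An eigenvector with eigenvalue $0$ is sent to $1$ in a summand $\mathbb C$, on which $K=0$.

For an eigenvector with eigenvalue $\mu\in[\tau^2,1]$, let $y_1,\dots,y_k\in[\lambda_-,\lambda_+]$ be the roots of $\chi-\mu$. The logarithmic derivative of $\chi-\mu$ at $0$ gives $\sum_l1/y_l=\chi'(0)/\mu$. We take a summand $\mathbb C^k$ with $K=\mathrm{diag}(y_l)$, and send the eigenvector to the unit vector with entries $(\mu/(\chi'(0)y_l))^{1/2}$. The first two identities follow.

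Define $S$ and $g$ as stated. Since $\ker K\subset\mathrm{Range}(W)$, both $\Pi$ and $S$ are the identity on $\mathrm{Range}(W)^\perp$, so $F=2\,\mathrm{Id}$ there. We also have $SW=W\hat S$ and $FW=W\hat F$. The problem is therefore in the required class, and $q_\infty=W\hat q_\infty$.

The operator $W^\dagger K^mW$ vanishes on $\ker\hat K$. It multiplies an eigenvector with eigenvalue $\mu>0$ by

$$
\frac\mu{\chi'(0)}\sum_{l=1}^ky_l^{m-1}.
$$

Repeated division by $\chi$ gives $y^{m-1}=\sum_{0\le j\le(m-1)/k}f_j(y)\chi(y)^j$ with $\deg f_j<k$. By Newton's identities, the power sums of the $y_l$ of order less than $k$ do not depend on $\mu$. Neither does $\sum_lf_j(y_l)$. The multiplier is thus a polynomial in $\mu$ that vanishes at $0$ and has degree at most $1+\lfloor(m-1)/k\rfloor=\lceil m/k\rceil$. $\square$

**Theorem 7.2.** *For all $0<\gamma<2$, $0<\lambda_-<\lambda_+$, $k\ge1$ and $n\ge0$, there is a problem of class $\mathscr P(\gamma,\lambda_-,\lambda_+)$ with $g\ne0$ such that*

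$$
\|q-q_\infty\|\ge\frac{\beta\|g\|}4\Big(\frac{2-\tau\gamma}{2+\tau\gamma}\Big)^n
\qquad\text{for all }q\in E_n.
$$

**Proof:** Consider a ring of $N=2n+2$ cells, indexed modulo $N$. Let $\hat H=\mathbb C^N\times\mathbb C^N$ and $\hat S(a,b)=(-a,b)$. For $v\in\mathbb C^N$, put $v^\pm_j=(v_j\pm v_{j-1})/2$ and

$$
\hat Rv=(R_1v,R_2v)=(\beta v^+,\ \omega v^++v^-),\qquad \hat K=\hat R\hat R^\dagger.
$$

We have $\|v^+\|^2+\|v^-\|^2=\|v\|^2$ and $\mathrm{Re}(v^+,v^-)=0$. Consequently,

$$
\|\hat Rv\|^2=\tau^2\|v^+\|^2+\|v^-\|^2,\qquad
\|R_2v\|^2=\omega^2\|v^+\|^2+\|v^-\|^2\ge\frac{\gamma^2}4\|\hat Rv\|^2.
$$

So the non-zero spectrum of $\hat K$ lies in $[\tau^2,1]$, its range is that of $\hat R$, and $R_2$ is invertible.

Let us check the inf-sup condition. By (3),

$$
\|\hat F(a,b)\|^2=4\|\hat Q(0,b)\|^2+4\|\hat Q^\perp(a,0)\|^2.
$$

Testing $(0,b)$ against $\hat RR_2^{-1}b$, whose norm is at most $2\|b\|/\gamma$, gives $\|\hat Q(0,b)\|\ge\gamma\|b\|/2$. Also, $\|R_1v\|^2\le(1-\gamma^2/4)\|\hat Rv\|^2$ for all $v$. Hence $\|\hat Q(a,0)\|^2\le(1-\gamma^2/4)\|a\|^2$, that is, $\|\hat Q^\perp(a,0)\|\ge\gamma\|a\|/2$. For any right-hand side, we thus have a problem of class $\mathscr P(\gamma,\tau^2,1)$.

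Now take $v_j=\theta^j$ for $0\le j<N$, and $\hat g=(0,-R_2v)$. Since

$$
(R_2v)_j=\tfrac12(1+\omega)(v_j-\theta v_{j-1}),
$$

the vector $\hat g$ is supported in cell $0$, and $0<\|\hat g\|\le1$. Write $\hat q_\infty=(a,b)$. Applying $\hat Q^\perp$ to $\hat F\hat q_\infty=\hat g$ shows that $(2a,R_2v)\in\mathrm{Range}(\hat R)$. As $R_2$ is injective, $2a=R_1v$. In particular,

$$
a_{n+1}=\tfrac14\beta(\theta^n+\theta^{n+1})\ge\tfrac14\beta\theta^n. \tag{16}
$$

Apply Lemma 7.1 to this problem. Let $Y_j\subset\hat H$ consist of the vectors supported within distance $j$ of cell $0$. Then $\hat SY_j=Y_j$ and $\hat KY_j\subset Y_{j+1}$. Define

$$
\mathcal Y_j=\{q\in H:\ W^\dagger K^mq\in Y_{j+\lceil m/k\rceil}\ \text{ for all }m\ge0\}.
$$

By definition, $W^\dagger\mathcal Y_j\subset Y_j$ and $K^l\mathcal Y_j\subset\mathcal Y_{j+1}$ for $0\le l\le k$. The last assertion of Lemma 7.1 gives $WY_j\subset\mathcal Y_j$. It follows that $g\in\mathcal Y_0$, and that $S=S^\dagger=\mathrm{Id}+W(\hat S-\mathrm{Id})W^\dagger$ preserves $\mathcal Y_j$. By induction, $E_j\subset\mathcal Y_j$.

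For $q\in E_n$, the vector $W^\dagger q$ therefore vanishes in cell $n+1$. Hence $\|q-q_\infty\|\ge\|W^\dagger q-\hat q_\infty\|\ge a_{n+1}$, and (16) ends the proof. $\square$

Theorems 6.2(i) and 7.2 determine the optimal factor exactly. With the supremum taken over problems of class $\mathscr P(\gamma,\lambda_-,\lambda_+)$ with $g\neq0$,

$$
\lim_{n\to\infty}\Big(\sup\frac{\operatorname{dist}(q_\infty,E_n)}{\|g\|}\Big)^{1/n}=\frac{2-\tau\gamma}{2+\tau\gamma}.
$$

We finally return to iteration (5). For fixed $\alpha$ and $\gamma\to0$, the threshold (8) is equivalent to $(1-\alpha)\gamma/(4\alpha)$. In this limit, it cannot be enlarged by a factor greater than $6$.

**Proposition 7.3.** *Fix $\alpha\in(0,1)$ and $\Lambda>3(1-\alpha)/(2\alpha)$. There is $\gamma_0>0$ with the following property. For all $0<\gamma<\gamma_0$ and all $k,\lambda_\pm$ such that $\epsilon\ge\Lambda\gamma$, the iterates (5) are unbounded for some problem of class $\mathscr P(\gamma,\lambda_-,\lambda_+)$.*

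**Proof:** In Lemma 7.1, $k$ PCG steps for $K$ reproduce one step for $\hat K$. Indeed, suppose that one step turns the inner error $\hat r$ into $\hat e=\hat r-c\hat K\hat r$, which is orthogonal to $\hat K\hat r$. Then $W\hat e=(\mathrm{Id}-c\chi(K))W\hat r$. This vector is orthogonal to $K^mW\hat r$ for $1\le m\le k$, because $\pi_m(\hat K)$ is then a multiple of $\hat K$. It is therefore the error after $k$ steps from $W\hat r$. So it suffices to find a problem of class $\mathscr P(\gamma,\tau^2,1)$ that diverges with one inner step. We drop the hats.

Take $H=\mathbb C^3$ and $V=\mathbb C^2\times\{0\}$. All data and iterates will be real. Set

$$
\eta=\Lambda\gamma,\qquad D(y_1,y_2,y_3)=(y_2,y_1,0),\qquad K=\frac{Q-\eta D}{1+\eta}.
$$

The non-zero spectrum of $K$ lies in $[\tau^2,1]$ because $\eta\le\epsilon$. The unit vectors $u(t)=(\cos t,\frac12\sin t,\frac{\sqrt3}2\sin t)$ span a plane $\mathcal E$. Let $U$ vanish on $\mathcal E^\perp$ and map $u(t)$ to $u(t+2\arcsin(\gamma/2))$. With $S=-\Pi U$, the operator $F=\mathrm{Id}-U$ has inf-sup constant $\gamma$ when $\gamma\le1$. Choose $g$ so that $x_0=u(0)$.

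Below, all $O(\cdot)$ constants depend only on $\alpha$ and $\Lambda$. One PCG step maps a real $r\in V\setminus\{0\}$ to $e=r-(r,Kr)Kr/\|Kr\|^2$. We have $\|e\|\le\eta\|r\|$, and an expansion in $\eta$ gives

$$
e=\eta\Psi(r)+O(\eta^2\|r\|),\qquad \Psi(r)=Dr-\frac{(Dr,r)}{\|r\|^2}r. \tag{17}
$$

The map $\Psi$ is odd, homogeneous of degree one, and Lipschitz.

Write $\xi_n=a_nu(t_n)$, with $a_n\geq0$, for the orthogonal projection $P_{\mathcal E}x_n$. Since $QS=-QU$, relations (6) become

$$
\xi_{n+1}=\xi_n+\alpha(U-\mathrm{Id})\xi_n+2\alpha P_{\mathcal E}e_n,\qquad
r_{n+1}=e_n-QU(\xi_{n+1}-\xi_n).
$$

For small $\gamma$, we have $\|e_n\|\le2\Lambda\gamma^2a_n$ for all $n$. This holds for $n=0$. If it holds at step $n$, then $\|\xi_{n+1}-\xi_n\|\le\gamma(1+4\Lambda\gamma)a_n$, and

$$
\|e_{n+1}\|\le\Lambda\gamma^2(1+6\Lambda\gamma)a_n\le2\Lambda\gamma^2a_{n+1}.
$$

It follows that $\xi_{n+1}-\xi_n=a_n(\alpha\gamma u'(t_n)+O(\gamma^2))$. We can thus take $t_{n+1}=t_n+\alpha\gamma+O(\gamma^2)$. For $n\ge1$, using (17),

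$$
r_n=-a_n\big(\alpha\gamma Qu'(t_n)+O(\gamma^2)\big),\qquad
e_n=-a_n\big(\alpha\Lambda\gamma^2\Psi(Qu'(t_n))+O(\gamma^3)\big).
$$

Since (4) is an equality on $\mathcal E$, we obtain

$$
\frac{a_{n+1}^2}{a_n^2}=1-\alpha(1-\alpha)\gamma^2+4\alpha^2\Lambda\gamma^2\psi(t_n)+O(\gamma^3),
$$

where

$$
\psi(t)=-\big(\Psi(Qu'(t)),u(t)\big)=\frac{3\sin^2t\cos^2t}{1+3\sin^2t}-\frac{\cos2t}2.
$$

The first term equals $\frac43-\sin^2t-\frac43(1+3\sin^2t)^{-1}$. So $\psi$ has mean $\frac43-\frac12-\frac23=\frac16$.

Let $L=\lceil2\pi/(\alpha\gamma)\rceil$. For $0\le j<L$ we have $t_{n+j}=t_n+j\alpha\gamma+O(\gamma)$, so the average of the values $\psi(t_{n+j})$ is $\frac16+O(\gamma)$. Hence, uniformly in $n\ge1$,

$$
\log\frac{a_{n+L}^2}{a_n^2}=L\alpha\gamma^2\Big(\frac23\alpha\Lambda-(1-\alpha)+O(\gamma)\Big).
$$

For small $\gamma$, the right-hand side has a positive lower bound independent of $n$. Therefore $a_n\to\infty$. $\square$
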